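\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\cyc}{\mathsf{cyc}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bC}{\boldsymbol C}
\DeclareMathOperator*{\Argmin}{Argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily One segment rules out a variational characterization\\
of the cycles of periodic projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
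\maketitle

\begin{abstract}
\noindent
Baillon, Combettes, and Cominetti proved that, in a Hilbert space of
dimension at least two, no single function has as its constrained
minimizers the cycles of periodic projections onto $m\geq 3$ closed
convex sets. We prove this theorem in a few lines, directly from the
definition of a cycle. The only sets used are a segment and its two
endpoints, so that the result also holds on the real line. For $m=3$
the proof tests six families of sets, and we show separately that no
five families possessing cycles would do.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, and write $\scal{\cdot}{\cdot}$
and $\|\cdot\|$ for its scalar product and its norm. Given nonempty
closed convex sets $C_1,\ldots,C_m\subset\HH$, with projection
operators $P_1,\ldots,P_m$, the method of periodic projections starts
from a point $x_0\in\HH$ and repeats the sweep
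\begin{equation}
\label{e:sweep}
(\forall n\in\NN)\quad x_{n+1}=P_1P_2\cdots P_mx_n.
\end{equation}
Its convergence for two vector subspaces is due to von Neumann
\cite{Vonn49}. For general convex sets, which need not intersect,
Gubin, Polyak, and Raik \cite{Gubi67} showed that, when one set is
bounded, the $m$ points visited during a sweep converge weakly to a
cycle in the following sense.

\begin{definition}
\label{d:cycle}
Let $m\geq 2$ and read indices modulo $m$. A \emph{family} is an
$m$-tuple $(C_1,\ldots,C_m)$ of nonempty closed convex subsets of
$\HH$. A \emph{cycle} of this family is a point
$(y_1,\ldots,y_m)\in\HH^m$ such that
\begin{equation}
\label{e:cycle}
(\forall i\in\{1,\ldots,m\})\quad y_i=P_iy_{i+1}.
\end{equation}
We write $\cyc(C_1,\ldots,C_m)$ for the set of these points.
\end{definition}

When $m=2$, the cycles are the minimizers of $\|y_1-y_2\|$ over
$C_1\times C_2$, a fact which goes back to Cheney and Goldstein
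\cite{Chen59}. With more sets, natural substitutes for this distance,
such as the perimeter of the polygon $y_1\cdots y_m$, do not work
\cite{Baus97,Kosm87}. This leads to the following question, which was
formalized in \cite{Bail12}.

\begin{question}
\label{q:1}
Given $m\geq 3$, can one find $\Phi\colon\HH^m\to\RR$ such that the
identity
\begin{equation}
\label{e:var}
\cyc(C_1,\ldots,C_m)=\Argmin_{C_1\times\cdots\times C_m}\Phi
\end{equation}
holds for every family $(C_1,\ldots,C_m)$?
\end{question}

Baillon, Combettes, and Cominetti \cite[Theorem~2.3]{Bail12} proved
that one cannot when $\dim\HH\geq 2$; see \cite{Cens26,Cens18} for
the role of this theorem in later work. Their proof, the only earlier
one known to us, has three stages. A limiting argument with polygonal
spirals shows that certain partial functions of $\Phi$ increase with
the norm. Since a monotone function has at most countably many jumps,
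these partial functions are constant on all but countably many
spheres about the origin. Two further families, built on a suitable
sphere, then give a contradiction.

We dispense with all three stages by exhibiting a closed chain of
strict inequalities between $2m$ values of $\Phi$. Closed chains of
improvements are the standard obstruction to the existence of a
potential in game theory \cite{Mond96}. The particular pattern used
here appears in the work of Apt, Simon, and Wojtczak
\cite[Example~2]{Apt22}, as an infinite improvement path in a
two-color coordination game on a directed ring. It is also known that
cycles are Nash equilibria of a game in which each player tries to be
close to the next; Brice\~no-Arias and Combettes \cite{Bric13} note
this and infer from \cite{Bail12} that the problem does not reduce to
a potential game. Our contribution is to observe that a segment and
its endpoints realize the two-color pattern, and that this alone
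settles Question~\ref{q:1}. The entire proof is in
Section~\ref{sec:2}. Section~\ref{sec:3}, which it does not use,
concerns the number of families that such a proof must test.

\section{A short answer to Question~\ref{q:1}}
\label{sec:2}

For $z\in\HH$, we write $[0,z]$ for the closed segment joining $0$
to $z$.

\begin{theorem}
\label{t:main}
Let $\HH\neq\{0\}$ and $m\geq 3$. Then no function
$\Phi\colon\HH^m\to\RR$ satisfies \eqref{e:var} for every family
$(C_1,\ldots,C_m)$.
\end{theorem}

\begin{proof}
Assume that $\Phi$ does. Fix $z\in\HH\smallsetminus\{0\}$, and let
$\be_i\in\HH^m$ have $z$ in position $i$ (modulo $m$) and $0$
elsewhere. Given $i$, set $C_j=\{0\}$ for $j\notin\{i,i+1\}$. Since
$m\geq 3$, we have $C_{i+2}=\{0\}$. Hence, by \eqref{e:cycle}, each
choice of $C_i$ and $C_{i+1}$ yields exactly one cycle:
$y_{i+1}=P_{i+1}0$, $y_i=P_iy_{i+1}$, and the other entries are $0$.
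By \eqref{e:var}, this cycle is the only minimizer of $\Phi$ over the
product $C_1\times\cdots\times C_m$. We make two choices.
\begin{itemize}
\item
If $C_i=\{z\}$ and $C_{i+1}=[0,z]$, the cycle is $\be_i$, and the
product also contains $\be_i+\be_{i+1}$.
\item
If $C_i=[0,z]$ and $C_{i+1}=\{z\}$, the cycle is $\be_i+\be_{i+1}$,
and the product also contains $\be_{i+1}$.
\end{itemize}
Therefore, for every $i$,
\begin{equation}
\label{e:step}
\Phi(\be_i)<\Phi(\be_i+\be_{i+1})<\Phi(\be_{i+1}).
\end{equation}
Thus $\Phi(\be_1)<\Phi(\be_2)<\cdots<\Phi(\be_m)<\Phi(\be_1)$, which
is absurd.
\end{proof}

\begin{example}
\label{ex:six}
For $\HH=\RR$, $m=3$, and $z=1$, the whole proof is the following
table.
\[
\begin{array}{ccc|c|c}
C_1&C_2&C_3&\text{unique cycle}&\text{consequence}\\ \hline
\{1\}&[0,1]&\{0\}&(1,0,0)&\Phi(1,0,0)<\Phi(1,1,0)\\
{[0,1]}&\{1\}&\{0\}&(1,1,0)&\Phi(1,1,0)<\Phi(0,1,0)\\
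\{0\}&\{1\}&[0,1]&(0,1,0)&\Phi(0,1,0)<\Phi(0,1,1)\\
\{0\}&[0,1]&\{1\}&(0,1,1)&\Phi(0,1,1)<\Phi(0,0,1)\\
{[0,1]}&\{0\}&\{1\}&(0,0,1)&\Phi(0,0,1)<\Phi(1,0,1)\\
\{1\}&\{0\}&[0,1]&(1,0,1)&\Phi(1,0,1)<\Phi(1,0,0)
\end{array}
\]
\end{example}

\begin{remark}
Theorem~\ref{t:main} contains \cite[Theorem~2.3]{Bail12} and adds the
case $\dim\HH=1$. Its proof only compares values of $\Phi$, so it
remains valid when $\RR$ is replaced by any totally ordered set.
\end{remark}

\begin{remark}
The device of reducing $m-2$ of the sets to $\{0\}$ comes from
\cite{Bail12}, where these sets are always $C_1,\ldots,C_{m-2}$. The
cycle of such a family is the unique minimizer of the pair
$(\|y_m\|,\|y_{m-1}-y_m\|)$ in the lexicographic order. An argument
confined to those families must therefore use more about $\RR$ than
the fact that it is totally ordered, which explains the countability
step in \cite{Bail12}. Moving the two nontrivial sets around the ring
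removes the need for it.
\end{remark}

\section{A related minimality result}
\label{sec:3}

In this section $m=3$. We show that, among families which possess
cycles (for instance, those with a bounded member \cite{Gubi67}), the
number six in Example~\ref{ex:six} cannot be lowered, whatever the
dimension of $\HH$. We identify a family with its product
$\bC=C_1\times C_2\times C_3$, and we recall that $y=P_ix$ if and
only if $y\in C_i$ and $\scal{u-y}{x-y}\leq 0$ for every $u\in C_i$.
The computation in the next lemma is in the spirit of Asplund's
criterion for the $n$-cyclic monotonicity of a matrix \cite{Aspl70}.

\begin{lemma}
\label{l:chain}
Let $1\leq p\leq 5$ and read the index $k$ modulo $p$. Let
$\bC^1,\ldots,\bC^p$ be families and suppose that, for every $k$,
$\by^k\in\cyc(\bC^k)$ and $\by^{k+1}\in\bC^k$. Then
$\by^{k+1}\in\cyc(\bC^k)$ for every $k$.
\end{lemma}

\begin{proof}
By the characterization of projections, every term of
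\begin{equation}
\label{e:Q}
Q=\sum_{k=1}^p\sum_{j=1}^3
\scal{y^{k+1}_j-y^k_j}{y^k_{j+1}-y^k_j}
\end{equation}
is nonpositive. In the complexification of $\HH$, take the discrete
Fourier expansion
$y^k_j=\sum_{r=0}^{p-1}\sum_{s=0}^2
\exp\big(2\pi\mathrm{i}(rk/p+sj/3)\big)c_{r,s}$.
Applying Parseval's identity and taking real parts, we obtain
\begin{equation}
Q=12p\sum_{r=1}^{p-1}\sum_{s=1}^2
\sin\Big(\frac{\pi r}{p}\Big)\sin\Big(\frac{\pi s}{3}\Big)
\cos\Big(\frac{\pi r}{p}-\frac{\pi s}{3}\Big)\|c_{r,s}\|^2.
\end{equation}
In this sum $|r/p-s/3|\leq 7/15<1/2$, so all the trigonometric
factors are positive. Hence $Q=0$, every term of \eqref{e:Q}
vanishes, and $c_{r,s}=0$ whenever $rs\neq 0$. The last fact shows
that $d_j=y^k_{j+1}-y^k_j$ does not depend on $k$. Thus, for every
$u\in C^k_j$,
\begin{equation}
\scal{u-y^{k+1}_j}{y^{k+1}_{j+1}-y^{k+1}_j}
=\scal{u-y^{k+1}_j}{d_j}=\scal{u-y^k_j}{d_j}\leq 0.
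\end{equation}
Since $\by^{k+1}\in\bC^k$, this means that
$\by^{k+1}\in\cyc(\bC^k)$.
\end{proof}

We now build $\Phi$ by counting predecessors, a familiar way of
constructing potentials for finite games \cite{Milc96}.

\begin{proposition}
Let $m=3$ and let $\bC^1,\ldots,\bC^5$ be families, each of which has
a cycle. Then some $\Phi\colon\HH^3\to\RR$ satisfies \eqref{e:var}
for all five of them.
\end{proposition}

\begin{proof}
Set $Z_k=\cyc(\bC^k)$. On $\{1,\ldots,5\}$, draw an arc from $k$ to
$l$ when $Z_l\cap\bC^k\neq\varnothing$, and let $\nu_k$ be the number
of vertices from which $k$ can be reached, $k$ included. Set
$\Phi=\nu_k$ on $Z_k$, and $\Phi=6$ outside $Z_1\cup\cdots\cup Z_5$.
This is consistent because, if $Z_k$ meets $Z_l$, there are arcs in
both directions and $\nu_k=\nu_l$.

Since $Z_k\neq\varnothing$, it remains to check that
$\Phi(\bx)>\nu_k$ for $\bx\in\bC^k\smallsetminus Z_k$. This is clear
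unless $\bx\in Z_l$ for some $l\neq k$, in which case there is an arc
from $k$ to $l$. Suppose that $k$ can be reached from $l$, and let
$l=k_1,\ldots,k_p=k$ be a shortest path, so that $p\leq 5$. Set
$\by^1=\bx$ and, for $1\leq q<p$, pick
$\by^{q+1}\in Z_{k_{q+1}}\cap\bC^{k_q}$. Lemma~\ref{l:chain}, applied
to $\bC^{k_1},\ldots,\bC^{k_p}$, gives $\bx\in Z_k$, a contradiction.
Hence $l$ does not reach $k$, whereas every vertex that reaches $k$
also reaches $l$. Therefore $\Phi(\bx)=\nu_l>\nu_k$.
\end{proof}

\end{document}
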